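# A short proof of the γ-length bound for certified Newton tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

Hauenstein and Liddell bounded the number of steps that a certified tracker takes along a nonsingular path of an analytic Newton homotopy by $352\mathcal L$, where $\mathcal L$ is the length of the path in the γ-metric. We give a shorter proof, in which one Taylor estimate replaces the perturbation lemmas for γ and for the inverse Jacobian. The only result quoted in the proof is Smale's α-theorem. We obtain the bound $1+83\mathcal L$. This implies the bound $352\mathcal L$ whenever $\mathcal L\ge 1/352$, a necessary restriction since every run takes at least one step. With one more estimate of Smale, the argument also gives the bound $1+270\mathcal L$ for the unmodified tracker of the same authors.

## Introduction

Numerical path tracking can serve as part of a proof, for instance in a monodromy computation, only if every step is certified. The cost of certification is usually measured by the length of the path in a metric that records its local difficulty. Shub [8] used the condition metric for this purpose, and explicit algorithms with bounds of this kind appear in [1, 3].

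Let $f:\mathbb C^N\to\mathbb C^N$ be analytic and let $v\in\mathbb C^N$. For the Newton homotopy

$$H_t(x)=f(x)+t\,v,\qquad 0\le t\le 1, \tag{1}$$

Hauenstein and Liddell [4] replaced the condition number by Smale's invariant γ. Their main result, [4, Theorem 4], bounds the number $P$ of steps of their procedure `ModifiedNewtonTracker` along a nonsingular path by $352\mathcal L$, with $\mathcal L$ defined in (3) below.

The difficulty is that the stepsize is computed at an approximate solution, while $\mathcal L$ is measured on the exact path. To compare the two, the proof in [4] applies the variation bound for γ from [2, Ch. 8, Proposition 3] twice, the first time to verify the hypothesis of the second. It then applies the perturbation bound for the inverse Jacobian from [2, Ch. 8, Lemma 2]. Both results come from inverting a perturbed Jacobian by a Neumann series. They bring in the polynomial $1-4u+2u^2$ and the threshold $1-\sqrt2/2$, which must be checked for two different normalized distances $u$.

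Our contribution is a direct proof of this comparison, Lemma 4, resting on two observations. First, only a lower bound for the metric on the path is needed, and this calls for an upper bound on the Jacobian there, not on its inverse. Second, if γ is larger on the path than at the approximate solution, then there is nothing to prove about γ. If it is smaller, then the same Taylor estimate holds around both points with the same $u$. The whole comparison thus comes from one binomial series. It yields $P\le 1+83\mathcal L$ (Theorem 3). The additive term accounts for the last step, which may be cut short and is counted as a full step in [4].

The framework of bounding the length of each step from below and summing is that of [4, 8]. The Taylor estimate (4) is classical in α-theory [2, 9]. Lairez [5, Proposition 18] showed, for homogeneous systems, that $1/\gamma$ is $5$-Lipschitz, which to first order is the inequality for γ inside Lemma 4. We therefore claim the short derivation, not that inequality. A one-sided bound on the Jacobian is also used by Lee [6, Lemma 10] to count the steps of a different tracker, based on the Krawczyk test, under additional local hypotheses. We know of no proof of [4, Theorem 4] other than the original one.

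Section 1 states the α-theorem. Section 2 describes the procedure and checks that it stays on its path, a fact used without proof in [4]. Section 3 proves the bound. Section 4, which is not needed for the main result, treats the unmodified tracker.

## 1 Background from α-theory

We use the Euclidean norm on $\mathbb C^N$ and operator norms for linear and multilinear maps. Let $g:\mathbb C^N\to\mathbb C^N$ be analytic. Call $y$ *nonsingular* if $Dg(y)$ is invertible. At such a point, set $N_g(y)=y-Dg(y)^{-1}g(y)$ and

$$\beta(g,y)=\|Dg(y)^{-1}g(y)\|,\qquad \gamma(g,y)=\sup_{k\ge2}\left\|\frac{Dg(y)^{-1}D^kg(y)}{k!}\right\|^{\frac1{k-1}},\qquad \alpha(g,y)=\beta(g,y)\,\gamma(g,y).$$

The next theorem is due to Smale [9], with the constant found by Wang. See [7, Definition 5.1 and Theorem 5.3] for this form.

**Theorem 1** *Suppose that $y$ is nonsingular and*

$$\alpha(g,y)\le\alpha_0=\frac{13-3\sqrt{17}}4=0.15767\ldots$$

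*Then all Newton iterates $N_g^k(y)$, $k\ge0$, are defined and nonsingular, and*

$$\|N_g^{k+1}(y)-N_g^k(y)\|\le 2^{1-2^k}\beta(g,y).$$

*They converge to a zero $\xi$ of $g$ with $\|\xi-y\|\le2\beta(g,y)$.*

We call $\xi$ the *associated solution* of $y$ for $g$. As in [4], this theorem serves to certify the procedure and to bound the distance to the path. It makes no comparison between the values of γ at two points.

## 2 Newton tracking

All the systems $H_t$ have the same derivatives as $f$. Hence they have the same nonsingular points and the same invariant $\gamma(y):=\gamma(f,y)$. Put

$$\rho(y)=\gamma(y)\,\|Df(y)^{-1}v\|.$$

Since $H_t=H_s+(t-s)v$, the triangle inequality gives

$$\alpha(H_t,y)\le\alpha(H_s,y)+|t-s|\,\rho(y). \tag{2}$$

In this notation, Procedure 2 of [4] reads as follows. Arithmetic is exact, and $\Delta t=\infty$ if $\rho(y)=0$.

**Procedure** `ModifiedNewtonTracker`

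Start with $t=1$ and a nonsingular point $y=x_1$ satisfying $\alpha(H_1,x_1)\le\alpha_0$. While $t>0$, perform the following *step*.

1. While $\alpha(H_t,y)>\alpha_0/6$, replace $y$ by $N_{H_t}(y)$.
2. Compute $\Delta t=\bigl(\alpha_0/3-\alpha(H_t,y)\bigr)/\rho(y)$.
3. Replace $t$ by $\max\{0,\,t-\Delta t\}$.

When $t=0$, return $y$.

A *nonsingular path* is a continuous map $x:[0,1]\to\mathbb C^N$ with $H_t(x(t))=0$ and $Df(x(t))$ invertible for every $t$. The procedure *tracks* this path if $x(1)$ is the associated solution of $x_1$ for $H_1$. Since $\dot x(t)=-Df(x(t))^{-1}v$, the length of the path in the γ-metric is

$$\mathcal L=\int_0^1\gamma(x(t))\,\|\dot x(t)\|\,dt=\int_0^1\rho(x(t))\,dt. \tag{3}$$

Let $1=t_0>t_1>\cdots$ be the successive values of $t$, so that step $i$ goes from $t_i$ to $t_{i+1}$. Let $y_i$ be the point produced by Line 1 in step $i$.

**Lemma 2** *Suppose that the procedure tracks a nonsingular path $x(t)$. Then $y_i$ is nonsingular and, for all $t\in[t_{i+1},t_i]$, we have $\alpha(H_t,y_i)\le\alpha_0/3$ and $x(t)$ is the associated solution of $y_i$ for $H_t$. In particular,*

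$$\gamma(y_i)\,\|x(t)-y_i\|\le 2\alpha_0/3 .$$

**Proof.** By assumption if $i=0$, and by induction otherwise, step $i$ starts from a point to which Theorem 1 applies and whose associated solution for $H_{t_i}$ is $x(t_i)$. The point $y_i$ is one of its Newton iterates, so it is nonsingular and its own iterates also converge to $x(t_i)$.

By (2) and Line 2, $\alpha(H_t,y_i)\le\alpha_0/3$ on $[t_{i+1},t_i]$. The iterates $N_{H_t}^k(y_i)$ are continuous in $t$ and converge uniformly on this interval by Theorem 1, so their limit $\xi(t)$ is continuous. The set where $\xi(t)=x(t)$ is closed and contains $t_i$. It is also open, because $f(\xi(t))=-tv=f(x(t))$ and $f$ is injective near each $x(t)$. Hence it is the whole interval. The last claim follows from $\|\xi(t)-y_i\|\le2\beta(H_t,y_i)$. □

## 3 Complexity analysis

**Theorem 3** *Let $f:\mathbb C^N\to\mathbb C^N$ be analytic and $v\in\mathbb C^N$. Suppose that* `ModifiedNewtonTracker` *tracks a nonsingular path of (1) of γ-length $\mathcal L$ and stops after $P$ steps. Then its output is certified by Theorem 1 for $f$, with associated solution $x(0)$, and*

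$$P\le 1+83\mathcal L\qquad\text{and}\qquad P\le\max\{1,\,166\mathcal L\}.$$

*In particular, $P\le352\mathcal L$ whenever $\mathcal L\ge1/352$.*

The proof rests on the following comparison.

**Lemma 4** *If $x$ and $y$ are nonsingular and $\gamma(y)\|x-y\|\le u<1$, then*

$$\rho(x)\ge(1-u)^7\rho(y).$$

**Proof.** Let $p$ be nonsingular and let $q$ satisfy $\gamma(p)\|q-p\|\le u$. By the definition of γ, we have $\|Df(p)^{-1}D^mf(p)\|\le m!\,\gamma(p)^{m-1}$ for all $m\ge1$, where $0^0=1$. The Taylor series $D^kf(q)=\sum_{j\ge0}D^{k+j}f(p)(q-p)^j/j!$ therefore gives, for $k\ge1$,

$$\left\|\frac{Df(p)^{-1}D^kf(q)}{k!}\right\|\le\gamma(p)^{k-1}\sum_{j\ge0}\binom{k+j}{k}u^j=\frac{\gamma(p)^{k-1}}{(1-u)^{k+1}}. \tag{4}$$

Taking $(p,q)=(y,x)$ and $k=1$ shows that $M=Df(y)^{-1}Df(x)$ has norm at most $(1-u)^{-2}$. Since $Df(y)^{-1}=M\,Df(x)^{-1}$,

$$\|Df(y)^{-1}v\|\le(1-u)^{-2}\,\|Df(x)^{-1}v\|.$$

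It remains to show that $\gamma(y)\le(1-u)^{-5}\gamma(x)$. This is clear if $\gamma(y)\le\gamma(x)$. Otherwise $\gamma(x)\|y-x\|\le u$, so (4) also holds for $(p,q)=(x,y)$. For $k\ge2$ we have $k+3\le5(k-1)$, and hence

$$\left\|\frac{Df(y)^{-1}D^kf(y)}{k!}\right\|\le\|M\|\left\|\frac{Df(x)^{-1}D^kf(y)}{k!}\right\|\le\frac{\gamma(x)^{k-1}}{(1-u)^{k+3}}\le\left(\frac{\gamma(x)}{(1-u)^5}\right)^{k-1}.$$

Take $(k-1)$-th roots and then the supremum over $k$. □

**Proof of Theorem 3.** The claim about the output is Lemma 2 at $t=0$. In every step $i$ except the last, $t$ decreases by the full amount $\Delta t$, so

$$(t_i-t_{i+1})\,\rho(y_i)=\alpha_0/3-\alpha(H_{t_i},y_i)\ge\alpha_0/6 .$$

By Lemma 2, we may apply Lemma 4 to $x(t)$ and $y_i$ with $u=2\alpha_0/3$ throughout the step. Thus

$$\int_{t_{i+1}}^{t_i}\rho(x(t))\,dt\ \ge\ \left(1-\frac{2\alpha_0}3\right)^7\frac{\alpha_0}6=0.01207\ldots>\frac1{83}. \tag{5}$$

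Summing over these $P-1$ steps gives $P-1\le83\mathcal L$. If $P\ge2$, then $P\le2(P-1)\le166\mathcal L$. □

**Remark 5** Since $P\ge1$, the inequality $P\le352\mathcal L$ cannot hold when $\mathcal L<1/352$. Such paths exist in the family of [4, §5.1]. Take $f(x)=x^2-(1+m)$, $v=m$ and $x_1=1$, with $m=1/100$. Then $x(t)=\sqrt{1+m-mt}$ and $\rho(x(t))=m/(4x(t)^2)$, so $\mathcal L\le1/400$. Theorem 3 therefore proves the inequality stated in [4, Theorem 4] in every case in which it is true.

**Remark 6** Termination, which is assumed in [4], is automatic on a nonsingular path. By Cauchy's estimates, γ is bounded on a neighborhood of the path, so $\mathcal L<\infty$. The loop in Line 1 ends because its iterates converge to $x(t_i)$, so that β, and with it α, tends to zero. Finally, (5) holds for every step that does not reach $t=0$, so there are at most $83\mathcal L$ such steps.

## 4 The unmodified tracker

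The procedure `NewtonTracker` [4, Procedure 1] differs from the one above in two ways. Line 1 performs two Newton iterations if $\alpha(H_t,y)>4\alpha_0/5$, one if $2\alpha_0/3<\alpha(H_t,y)\le4\alpha_0/5$, and none otherwise. Line 2 uses $\alpha_0$ in place of $\alpha_0/3$. A step count proportional to $\mathcal L$ is expected for this procedure in [4, §5.1], but is not proved there.

Because Lemma 4 holds for every $u<1$, it applies without change. We need one further estimate of Smale [9]: if $y$ is nonsingular and $a=\alpha(g,y)<1-\sqrt2/2$, then

$$\alpha(g,N_g(y))\le\varphi(a):=\left(\frac a{1-4a+2a^2}\right)^2. \tag{6}$$

**Theorem 7** *Let $f:\mathbb C^N\to\mathbb C^N$ be analytic and $v\in\mathbb C^N$. If* `NewtonTracker` *tracks a nonsingular path of (1) of γ-length $\mathcal L$, then it stops after at most $1+270\mathcal L$ steps.*

**Proof.** The function $\varphi$ is increasing on $[0,1-\sqrt2/2)$, and

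$$\max\{\varphi(\alpha_0),\,4\alpha_0/5\}<0.142,\qquad\varphi(0.142)<0.091<2\alpha_0/3 .$$

By (6), a step that starts with $\alpha\le\alpha_0$ therefore has $\alpha(H_{t_i},y_i)\le2\alpha_0/3$ after Line 1. By (2), it ends with $\alpha\le\alpha_0$ again. The proof of Lemma 2 now applies with $\alpha_0$ in place of $\alpha_0/3$, and gives $\gamma(y_i)\|x(t)-y_i\|\le2\alpha_0<1$ on $[t_{i+1},t_i]$.

Every step that does not reach $t=0$ satisfies $(t_i-t_{i+1})\rho(y_i)\ge\alpha_0/3$. By Lemma 4, it contributes at least

$$(1-2\alpha_0)^7\,\frac{\alpha_0}3=0.003706\ldots>\frac1{270}$$

to $\mathcal L$, which is finite by Remark 6. □
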